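\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Db}{\overline{\mathcal D}}
\newcommand{\cL}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ReQU}{\operatorname{ReQU}}
\newcommand{\ii}{\mathrm i}

\title{Singular Kernels Unlock Sub-Polynomial Scaling for Neural Operator Approximations of Structured Families of BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
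\maketitle

\begin{abstract}
Neural operators (NOs) can solve infinitely many backward stochastic differential equations (BSDEs) at once. For a structured non-Markovian family in dimension $d$, Furuya and Kratsios showed that $O(\eps^{-2d}\log(1/\eps))$ parameters give uniform accuracy $\eps$. Their NO contains one hard-coded kernel, the singular part of a Green's function.

We improve this bound within the same architecture and show how the rate depends on the kernel. Without the kernel, the optimal exponent is exactly $d/2$: size $\eps^{-d/2-o(1)}$ suffices, and size $c\,\eps^{-d/2}$ is necessary whatever the weights. If the kernel is a fundamental solution and the fixed coefficients are smooth, then size $O(\eps^{-\kappa})$ suffices for \emph{every} $\kappa>0$, in every dimension, although the sources are only Lipschitz. The depth stays logarithmic, and the width stays bounded for polynomial generators. The results also cover large data and generators that are nonlinear in $Z$, including quadratic ones. The main new step is to synthesize the regular part of the Green's function from its singular part, using thin layers near the boundary.
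\end{abstract}

\section{Introduction}
Neural operators (NOs) are deep learning models for maps between function spaces. On classes of operators described only by their regularity, standard NOs need exponentially many parameters in the worst case \cite{LS}. Much of the recent theory therefore looks for structured problems on which their size is polynomial in the reciprocal accuracy $1/\eps$. Once such a problem is found, the next questions are what the exponent is and which parts of the architecture control it.

\subsection{The NO Approximation Landscape: Polynomial vs.\ Sub-Polynomial Scaling}

\subsubsection{Known Regime: Unrolled Solvers Give Polynomial Scaling}
Many quantitative guarantees come from unrolling a fixed-point iteration, as in \cite{FTO,Kow}. In stochastic analysis, Furuya and Kratsios \cite{FK} obtained polynomial size for BSDEs with random terminal time, small data, and a locally polynomial nonlinearity that does not involve $Z$. Furuya, Kratsios, Possama\"i and Raoni\'c \cite{FKPR} replaced the hard-coded kernel of \cite{FK} by trainable ones and treated second-order BSDEs, again with polynomial size. For semilinear parabolic equations, Schaeffer \cite{Sch} splits the parameter count into a term due to the nonlinearity and a term due to the data, and gives lower bounds. The exponent of the data term is proportional to the dimension.

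\subsubsection{Main Challenge: Faster Rates for Rough Inputs}
Exponential convergence is known for linear elliptic problems with analytic data, while the same analysis gives algebraic rates for data of finite regularity \cite{MS}. Convolutional networks with mesh-dependent stencils can emulate multigrid solvers \cite{HGE} and derivatives \cite{Liu} with few parameters. The NO of \cite{FK} has no such stencils. Apart from pointwise operations, it has only finite-rank layers and one fixed, global kernel. Kernel decompositions \cite{Chen} and boundary integral equations \cite{Fang} have also been used to design learning methods.

\subsubsection{The Gap: What is the Exponent, and Does the Singular Kernel Change It?}
Theorem~1 of \cite{FK} is conditional. It assumes that an elliptic solution operator can be approximated with logarithmic depth, bounded width, and $O(\eps^{-1/r})$ frame elements. That premise is verified there for $r=1/d$, with $O(\eps^{-2d}\log(1/\eps))$ parameters. We show that it holds for every $r<2/d$, and that it can fail for every $r>2/d$. For smooth coefficients and a kernel which is a fundamental solution, it holds for \emph{all} $r>0$.

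\subsection{Main Contribution: Scaling Laws With and Without the Singular Kernel}
Let $\D\subset\R^d$, $d\ge2$, be a bounded connected open set with smooth boundary, and let $x_0\in\D$. Let $W$ be a $d$-dimensional Brownian motion on a filtered space with the usual conditions, and let $\beta$ be a bounded predictable process. With $\Sigma=\sqrt{2\gamma}$, put
\begin{gather*}
X_t=x_0+\int_0^t[\mu(X_r)+\Sigma(X_r)\beta_r]\,dr+\int_0^t\Sigma(X_r)\,dW_r,\qquad \tau=\inf\{t\ge0:X_t\notin\D\},\\
\Upsilon_t=\exp\Big(-\int_0^t\beta_r^\top dW_r-\tfrac12\int_0^t|\beta_r|^2dr\Big).
\end{gather*}
We study the following BSDEs, indexed by a source $f_0$ and a terminal datum $g$:
\begin{multline}\label{eq:bsde}
Y_t=\Upsilon_\tau^{-1}g(X_\tau)+\int_{t\wedge\tau}^\tau\Big[\Upsilon_r^{-1}\Big(\alpha\big(X_r,\Upsilon_rY_r,\Upsilon_r(Z_r-Y_r\beta_r^\top)\big)-f_0(X_r)\Big)\\
-2Z_r\beta_r+|\beta_r|^2Y_r\Big]dr-\int_{t\wedge\tau}^\tau Z_r\,dW_r .
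\end{multline}
The family of \cite{FK} is the case where $\alpha$ does not depend on its third argument. The associated elliptic problem is
\begin{equation}\label{eq:pde}
\cL u+\alpha(x,u,\nabla u\,\Sigma)=f_0\ \text{ in }\D,\qquad u=g\ \text{ on }\partial\D,\qquad\text{where }\ \cL u=\operatorname{tr}(\gamma D^2u)+\nabla u\,\mu .
\end{equation}
In the setting of \cite{FK}, our results give the following exponents of $1/\eps$. A plus sign means that every larger exponent is attained.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Frame elements & Parameters\\
\midrule
\cite[Corollary 1 and Proposition 4]{FK} & $d$ & $2d+$\\
This paper, same hypotheses (optimal under them) & $d/2+$ & $d/2+$\\
This paper, fundamental kernel & $d/5+$ & $d/5+$\\
This paper, fundamental kernel and smooth generator & $0+$ & $0+$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization of Paper}
Sections~\ref{s:prelim} and~\ref{s:no} fix the assumptions and the architecture. The theorems are in Section~\ref{s:main}, followed by examples in Section~\ref{s:ex} and a discussion in Section~\ref{s:disc}. Section~\ref{s:proofs} contains the proofs. Well-posedness is treated in Appendix~\ref{s:app}.

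\section{Preliminaries}\label{s:prelim}
\subsection{Notation}
Gradients and $Z$ are row vectors, and $Jv=(v,\nabla v)$. We write $C^r=C^r(\Db)$, a H\"older space when $r$ is not an integer. In that case $W^{r,\infty}=C^r$. Fix $s\ge1$ and $\varrho>0$, and set
\[
\mathcal X_{s,\varrho}=\big\{(f_0,g):\ \|f_0\|_{W^{s,\infty}(\D)}\le\varrho,\ \|g\|_{H^{s+(d+1)/2}(\partial\D)}\le\varrho\big\}.
\]
We give this set the uniform topology, in which it is compact. The Green operator $\G$ solves $\cL\G\phi=-\phi$ with zero boundary values. The lift $w_g=\cH g$ solves $\cL w_g=0$ with boundary values $g$. Constants $c,C>0$ may depend on the fixed problem and on the chosen exponents. They never depend on the accuracy or on $(f_0,g)$.

\subsection{Structural Assumptions}
\begin{assumption}[Forward Dynamics]\label{a:fw}
The maps $\mu$ and $\Sigma$ are globally Lipschitz and belong to $W^{s,\infty}(\D)$. The matrix $\gamma$ is symmetric and positive definite on $\Db$, and $|\beta_t|\le B$ for a constant $B$.
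\end{assumption}

\begin{assumption}[Generator]\label{a:gen}
There are $a\in W^{s,\infty}(\D;\R^H)$ and $A\in C^\infty(\R^{H+1+d})$ such that $\alpha(x,y,p\,\Sigma(x))=A(a(x),y,p)$.
\end{assumption}
The entries of $\Sigma$ may be included in $a$. Thus any smooth function of $(y,z)$ and of finitely many $W^{s,\infty}$ coefficients is allowed. We write $A'$ for the derivative of $A$ in $(y,p)$.

\begin{assumption}[Non-Degenerate Family]\label{a:fam}
The set $\I\subseteq\mathcal X_{s,\varrho}$ is closed, and $\Gamma^+:\I\to C^1$ is continuous. For each $(f_0,g)\in\I$, the function $u=\Gamma^+(f_0,g)$ lies in $C^2(\D)$ and solves \eqref{eq:pde}. Moreover, the linearized equation $\cL v+A'(a,Ju)Jv=0$ has no nonzero solution in $W^{2,q}\cap W_0^{1,q}$, $d<q<\infty$.
\end{assumption}
This replaces the small-data condition of \cite{FK}. Section~\ref{s:ex} verifies it in that setting, and also for data of any size when the generator is monotone.

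\subsection{Background on Elliptic Estimates}
Let $d<q<\infty$, and let $\sigma\in(0,s)$ be a non-integer. Under Assumption~\ref{a:fw}, the following maps are bounded \cite[Chapters 6, 8, 9]{GT}, \cite[Chapter 5]{Mor}:
\begin{equation}\label{eq:ell}
\G:L^q\to W^{2,q},\quad \G:W^{-1,q}\to W^{1,q}_0,\quad \G:C^\sigma\to C^{\sigma+2},\quad \cH:C^{\sigma+1}(\partial\D)\to C^{\sigma+1}.
\end{equation}
For the second map, note that $\cL$ equals $\operatorname{div}(\gamma\nabla)$ plus a bounded drift. By Sobolev embedding, $w_g$ is bounded in $C^{\sigma+1}$ over $\mathcal X_{s,\varrho}$. By the maximum principle and interpolation, $(f_0,g)\mapsto w_g\in C^1$ is continuous on that set. Throughout, $\theta=1-d/q$, so that $W^{2,q}\subset C^{1+\theta}$.

\section{A Neural Operator With One Hard-Coded Kernel}\label{s:no}
We use the architecture of \cite[Definitions 2--4]{FK}, without domain lifting.

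\subsection{The PDE Build}
Fix an integer $M\ge s+3$ and a tensor-product Daubechies basis of $L^2(\R^d)$ of class $C^M$. It consists of the scaling functions of level $0$ and the wavelets of levels $j\ge0$. The \emph{frame} $(\varphi_n)$ consists of their restrictions to $\D$. Fix also a kernel $\Phi$ such that $K_\Phi v=\int_\D\Phi(\cdot,y)v(y)\,dy$ acts on $C^0$.

\begin{definition}[Neural Operator]
A NO of depth $\mathsf L$ maps $v_0=(f_0,w_g)$ to the scalar function $\mathsf A_{\mathsf L}v_{\mathsf L}$, where
\begin{equation}\label{eq:layer}
\begin{aligned}
v_{\ell+1}&=\ReQU(\mathsf A_\ell v_\ell)+W_{\rm skip}^{(\ell)}v_\ell,\\
\mathsf A_\ell v&=W^{(\ell)}v+C^{(\ell)}K_\Phi v+\sum_{n,n'}C^{(\ell)}_{nn'}\langle\varphi_{n'},v\rangle\varphi_n+\sum_nb_n^{(\ell)}\varphi_n .
\end{aligned}
\end{equation}
Here $\ReQU(t)=\max\{t,0\}^2$ acts componentwise. The indices range over a set of $\mathsf N$ frame elements, and every $v_\ell$ has at most $\mathsf W$ components. The \emph{size} $\mathsf P$ is the number of nonzero entries of all the matrices and biases, counted separately in each layer.
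\end{definition}

\begin{definition}[Fundamental Kernel]
The kernel $\Phi$ is \emph{fundamental} if there is a smooth bounded domain $\D^+\supset\Db$, on whose closure $\cL$ is elliptic with smooth coefficients, such that $\Phi$ differs from the Dirichlet Green's function of $\D^+$ by an element of $C^\infty(\Db\times\Db)$.
\end{definition}
Such a kernel carries no information about $\partial\D$. For $\cL=\Delta$, the Newtonian kernel is fundamental for every $\D$.

\subsection{The BSDE Build}
For $v\in C^1$, the \emph{stochastic adapter} $\mathcal A(v)$ is the pair of processes
\[
Y^v_t=\Upsilon_{t\wedge\tau}^{-1}v(X_{t\wedge\tau}),\qquad Z_t^v=\mathbf 1_{\{t\le\tau\}}\Upsilon_t^{-1}\big[\nabla v(X_t)\Sigma(X_t)+v(X_t)\beta_t^\top\big].
\]
The pair $(Y,Z)=\mathcal A(\Gamma^+(f_0,g))$ solves \eqref{eq:bsde}; see Appendix~\ref{s:app}. A \emph{forward-backward NO} (FBNO) is a map $\widehat\Gamma(f_0,g)=(\widehat Y,\widehat Z)=\mathcal A(\Gamma(f_0,w_g))$, where $\Gamma$ is a NO with $C^1$ outputs on $\I$. As in \cite{FK}, its error is
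\[
\operatorname{err}_T(\widehat\Gamma)=\sup_{(f_0,g)\in\I}\mathbb E\Big[\sup_{0\le t\le T\wedge\tau}\big(|\widehat Y_t-Y_t|+|\widehat Z_t-Z_t|\big)\Big].
\]

\section{Main Results}\label{s:main}
\subsection{Scaling Laws for Infinite Families of BSDEs}

\begin{theorem}[Improved Scaling for Structured Families of BSDEs]\label{t:main}
Let Assumptions~\ref{a:fw}--\ref{a:fam} hold and let $T>0$. Suppose that either
\begin{enumerate}
\item[\rm(i)] $\kappa>d/(s+1)$; or
\item[\rm(ii)] $\Phi$ is fundamental, $a\in W^{m,\infty}$ for an integer $m\ge1$, and $\kappa>d/(m+1)$.
\end{enumerate}
Then for every $0<\eps<1$ there is a FBNO with $\operatorname{err}_T\le\eps$ and
\begin{equation}\label{eq:size}
\mathsf L\le C(1+\log(1/\eps)),\qquad \mathsf N+\mathsf W+\mathsf P\le C\eps^{-\kappa}.
\end{equation}
If $A$ is a polynomial, then also $\mathsf W\le C$. In case {\rm(i)} the kernel $\Phi$ is not used.
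\end{theorem}
In particular, if $\Phi$ is fundamental and $a$ is smooth, then the smallest size achieving accuracy $\eps$ is $\eps^{-o(1)}$, already for $s=1$. Without the kernel, the exponent in (i) is optimal for each individual problem.

\begin{theorem}[Matching Lower Bound Without the Kernel]\label{t:low}
Let Assumptions~\ref{a:fw}--\ref{a:fam} hold, and let $T>0$ and $\Phi=0$. Suppose that, for some open cube $U_*\Subset\D$, the set $\I$ contains all $(f_0,0)$ with $f_0\in C_c^\infty(U_*)$ of sufficiently small $W^{s,\infty}$ norm. Then, for small $\eps$, every FBNO with $\operatorname{err}_T\le\eps$ satisfies
\[
\min\{\mathsf P,\ (\mathsf L+1)\mathsf W\mathsf N\}\ge c\,\eps^{-d/(s+1)}.
\]
This remains true for any continuous activation and any continuous functions $\varphi_n$.
\end{theorem}

\subsection{Scaling Laws for Infinite Families of Semilinear Elliptic PDEs}

\begin{theorem}[Improved Scaling for Semilinear Elliptic PDEs]\label{t:pde}
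In either case of Theorem~\ref{t:main}, for every $0<\eps<1$ there is a NO $\Gamma$ with the same architecture bounds and
\[
\sup_{(f_0,g)\in\I}\|\Gamma(f_0,w_g)-\Gamma^+(f_0,g)\|_{C^1}\le\eps .
\]
\end{theorem}

\begin{corollary}[The Family of Furuya and Kratsios]\label{c:fk}
Assume the hypotheses of \cite[Corollary 1]{FK}. In particular, $\alpha=\sum_{i=2}^Ha_i(x)y^i$ near $y=0$, with $a_i\in C^4$. Then accuracy $\eps$ is attained with $\mathsf L=O(\log(1/\eps))$, $\mathsf W=O(1)$ and $\mathsf N+\mathsf P=O(\eps^{-\kappa})$ for every $\kappa>d/2$. These hypotheses do not imply the same conclusion for any $\kappa<d/2$. If $\Phi$ is fundamental, every $\kappa>d/5$ is attained. If in addition the $a_i$ are smooth, every $\kappa>0$ is attained.
\end{corollary}

\section{Examples: When the Scaling Laws Apply}\label{s:ex}

\begin{example}[Small Data]\label{e:small}
In the setting of \cite[Corollary 1]{FK}, take $s=1$ and let $\I$ be the closure of the data set. The solutions take values where $\alpha$ is a polynomial, so we may replace $\alpha$ by that polynomial. The proof of \cite[Corollary 2]{FK} uses only the norm bounds on the data, and so applies on $\I$. It shows that $v\mapsto w_g+\G(\alpha(\cdot,v)-f_0)$ is a $\frac12$-contraction of a ball of $C^1$ into the ball of half the radius. The fixed point is therefore continuous in the data. The derivative of the map at the fixed point has norm at most $\frac12$, so the linearized equation has only the zero solution. Thus Assumptions~\ref{a:fw}--\ref{a:fam} hold. By \cite[Proposition 2]{FK}, our $(Y,Z)$ is the solution considered there.
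\end{example}

\begin{example}[Large Data and Quadratic Generators]\label{e:large}
Let Assumptions~\ref{a:fw} and~\ref{a:gen} hold. Suppose that $\partial_y\alpha\le0$, and that $|\alpha(x,y,z)|/(1+|z|^2)$ is bounded for bounded $y$. Suppose also that
\[
\sup\partial_y\alpha<0\qquad\text{or}\qquad|\alpha(x,0,z)|\le C(1+|z|).
\]
Then Assumption~\ref{a:fam} holds with $\I=\mathcal X_{s,\varrho}$ for \emph{every} $\varrho$, by Proposition~\ref{p:wp}. This covers $\alpha=-y^3$, $\alpha=\sqrt{1+|z|^2}$, and the risk-sensitive generator $\alpha=-y+\frac12|z|^2$.
\end{example}

\begin{example}[The Unit Ball]\label{e:ball}
Let $\D$ be the unit ball of $\R^3$, $\cL=\Delta$, and $\Phi=1/(4\pi|x-y|)$. On solid spherical harmonics of degree $l$, the regular part $\G-K_\Phi$ has eigenvalue $-1/((2l+1)(2l+3))$, with multiplicity $2l+1$. Approximating it to accuracy $\eps$, even on $L^2$, therefore requires rank at least $c/\eps$. So Theorem~\ref{t:main}(ii) cannot be obtained by truncating the regular part.
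\end{example}

\section{Discussion}\label{s:disc}
\subsection{How One Kernel Produces the Boundary Correction}
A NO can multiply by a function concentrated in a very thin layer at almost no cost. Following this by $K_\Phi$ produces a single-layer potential. Send a boundary density to depth $t$ by such a potential, and send it back in the same way. For the Laplacian, this round trip has principal symbol $e^{-2t|\xi|}/(4|\xi|^2)$. Minus its third derivative at $t=0$ is $2|\xi|$, which is the reciprocal of the symbol of the single-layer operator. Three applications of $K_\Phi$ therefore solve the Dirichlet problem up to an error which gains one derivative. In Example~\ref{e:ball}, this error operator has eigenvalues $(2l+1)^{-2}$. After finitely many repetitions the error is smooth enough for a small finite-rank layer. Multiplying by a fast oscillation in place of a thin layer yields the gradient, which $Z$-dependent generators need.

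The architecture, the adapter, and the strategy of unrolling a contraction are from \cite{FK}. The calculus of layer potentials is classical. The kernel-free bound uses the hierarchical low-rank structure found by Bebendorf and Hackbusch \cite{BH}, which has been used in network design in \cite{Fan}. Our finite-rank preconditioner is in the spirit of two-grid methods for integral equations \cite{Atk}. The lower bound adapts the Borsuk--Ulam method of \cite{DHM} to networks which also see their input pointwise.

\subsection{Scope}
These are expressivity results. The networks use large weights, the constants depend on $d$ and $\kappa$, and we make no claim about training. As in \cite{FK}, the lift $w_g$ is an input and $K_\Phi$ is applied exactly. For variable coefficients a fundamental kernel need not have a closed form. We do not settle the endpoint $\kappa=d/(s+1)$, and we do not claim that $d/(m+1)$ is optimal for finite $m$.

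\section{Proofs}\label{s:proofs}
It suffices to treat small $\eps$. All mesh sizes, layer thicknesses and tolerances below are taken sufficiently small.

\subsection{Tools Common to Both Constructions}
For $h=2^{-j}$, let $\Theta_n=h^{-d/2}\Theta(\cdot/h-n)$, $n\in\mathbb Z^d$, be the orthonormal scaling functions of level $j$. They reproduce polynomials of degree at most $M$, and the $h^{d/2}\Theta_n$ sum to one \cite[Chapter 2]{Mey}. On $\D$ they lie in the span of $O(h^{-d})$ frame elements, and each is a combination of $O(j+1)$ of these. In particular, $1,x_1,\dots,x_d$ are biases with $O(1)$ terms.

We describe NOs as \emph{programs} acting on registers, each of which holds a function on $\Db$. One \emph{step} fills the new registers in parallel. Each receives an affine expression as in \eqref{eq:layer}, the $\ReQU$ of such an expression, or a product of two old registers. The \emph{cost} is the number of nonzero coefficients plus the number of registers, summed over the steps. We have $t^2=\ReQU(t)+\ReQU(-t)$ and $4tt'=(t+t')^2-(t-t')^2$, where $t'=1$ is allowed. Hence two layers realize a step, as in \cite[Proposition 4]{FK}. The resulting NO has $\mathsf N+\mathsf W+\mathsf P$ at most a constant times the cost, and width at most a constant times the number of registers.

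A program is \emph{short} if it has $O(1)$ steps and $O(1)$ registers. A fixed $C^1$ spline with finitely many knots is computed by a short program of cost $O(1)$, since $t_+^k=t^{k-2}\ReQU(t)$ for $k\ge2$.

\begin{lemma}[Smooth Ingredients]\label{l:smooth}
Let $m\ge1$ be an integer.
\begin{enumerate}
\item[\rm(a)] If $b\in W^{m,\infty}(\D)$, a short program of cost $O(h^{-d})$ computes $\tilde b$ with $\|b-\tilde b\|_{W^{i,\infty}}\le Ch^{m-i}$ for $0\le i\le\min\{m,2\}$.
\item[\rm(b)] If $m\ge3$ and $k\in C^m(\Db\times\Db)$, a short program of cost $O(h^{-2d})$ applies an integral operator whose kernel is within $Ch^{m-2}$ of $k$ in $C^2$.
\item[\rm(c)] Fix a cube and $\vartheta>0$. A pointwise program with $O(1)$ steps and cost $O(\eta^{-\vartheta})$ computes a function $\hat A$ with $|\hat A-A|\le\eta$ on the cube. Its global Lipschitz constant is bounded independently of $\eta$ and $\vartheta$. If $A$ is a polynomial, the program is short.
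\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend $b$ to $\R^d$, and let $p_n$ be its Taylor polynomial of degree $m-1$ at $hn$. Put $\tilde b=\sum_nh^{d/2}\Theta_np_n$. Taylor's theorem gives the estimate. Expanding in monomials gives $\tilde b=\sum_{|\nu|<m}x^\nu b_\nu$, where each $b_\nu$ is a bias with $O(h^{-d})$ terms.

(b) The same construction in $2d$ variables gives a sum of $O(1)$ operators $v\mapsto x^\nu K_{\nu\nu'}(x^{\nu'}v)$. Each $K_{\nu\nu'}$ is a finite-rank term as in \eqref{eq:layer} with $O(h^{-2d})$ coefficients.

(c) Multiply $A$ by a smooth cutoff equal to one on the cube. Approximate the product in $C^1$, to accuracy $\eta$, by a tensor-product spline of high degree $m$. This takes $O(\eta^{-(H+1+d)/m})$ B-splines. If $A$ is a polynomial, simply multiply it by a fixed spline cutoff.
\end{proof}

To measure errors which are both small and oscillating, put
\[
\|e\|_-=\sup\Big\{\int_\D e\,\omega:\ \omega\in C_c^\infty(\D),\ \|\omega\|_{W^{1,1}}\le1\Big\},\qquad [e]_h=\|e\|_\infty+h^{-1}\|e\|_- .
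\]
Call $n$ \emph{interior} if $\operatorname{supp}\Theta_n\subset\D$. Define $Qv=\sum_nc_n\Theta_n$ on $\D$ as follows. For interior $n$, set $c_n=\langle\Theta_n,v\rangle$. For any other $n$ whose support meets $\D$, choose a cube of $(M+1)^d$ interior indices at bounded distance from $n$, and obtain $c_n$ from these by tensor-product Lagrange extrapolation. Such cubes exist because $\partial\D$ is smooth. Put $\hat J=QJQ$.

\begin{lemma}[Projection]\label{l:proj}
We have $Q^2=Q$. For $0\le r'\le r\le M$,
\[
\|v-Qv\|_{C^{r'}}\le Ch^{r-r'}\|v\|_{C^r},\qquad\|Qv\|_{C^r}\le Ch^{-r}\|v\|_\infty,\qquad[v-Qv]_h\le Ch^r\|v\|_{C^r}.
\]
For $0\le r\le M-1$, we have $\|\hat Jv\|_{C^r}\le C\|v\|_{C^{r+1}}$ and $[Jv-\hat Jv]_h\le Ch^r\|v\|_{C^{r+1}}$.
\end{lemma}
\begin{proof}
By orthonormality, $v$ and $Qv$ have the same interior coefficients, so $Q^2=Q$. The coefficients of a polynomial of degree at most $M$ form a polynomial in $n$ of degree at most $M$. Hence $Q$ reproduces such polynomials. Also, $Qv(x)$ depends only on the values of $v$ within distance $Ch$ of $x$. Scaling gives the second estimate, and subtracting local Taylor polynomials gives the first.

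Let $e=v-Qv$ and $\omega\in C_c^\infty(\D)$. Then $\|\omega-\sum_n\langle\Theta_n,\omega\rangle\Theta_n\|_{L^1}\le Ch\|\nabla\omega\|_{L^1}$. The non-interior terms of the sum have total $L^1$ norm at most
\[
C\int_{\operatorname{dist}(x,\partial\D)\le Ch}|\omega|\le Ch\|\nabla\omega\|_{L^1}.
\]
The interior terms are orthogonal to $e$. Thus $\|e\|_-\le Ch\|e\|_\infty$, which gives the third estimate. For the last claims, write $Jv-\hat Jv=Je+(I-Q)JQv$ and use $\|Je\|_-\le C\|e\|_\infty$.
\end{proof}

\begin{lemma}[Oscillating Errors]\label{l:osc}
We have $\|\G(be)\|_{C^1}\le Ch^{\theta^2}\|b\|_{C^\theta}[e]_h$. If $b,\hat b$ take values in $\R^{H+1+d}$, with $\|b\|_{C^\theta}\le\Lambda$ and $[\hat b-b]_h\le\Lambda h^r$ for some $r\ge\theta$, then
\[
\|\G(A(\hat b)-A(b))\|_{C^1}\le C_\Lambda h^{r+\theta^2}.
\]
\end{lemma}
\begin{proof}
Let $b_h$ be a mollification at scale $h$ of an extension of $b$. Then
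\[
\|be\|_-\le C\|b_h\|_{C^1}\|e\|_-+\|b-b_h\|_\infty\|e\|_\infty\le Ch^\theta\|b\|_{C^\theta}[e]_h .
\]
The left side controls $\|be\|_{W^{-1,q}}$. The first claim follows from \eqref{eq:ell} and the Gagliardo--Nirenberg inequality $\|v\|_{C^1}\le C\|v\|_{W^{1,q}}^\theta\|v\|_{W^{2,q}}^{1-\theta}$. For the second, write $A(\hat b)-A(b)=\nabla A(b)(\hat b-b)+O(h^{2r})$, and note that $2r\ge r+\theta^2$.
\end{proof}

From now on write $w=w_g$ and $u=\Gamma^+(f_0,g)$. On $\mathcal Z=C(\Db;\R^{1+d})$, define
\[
\cT\zeta=J\G\big[A(a,Jw+\zeta)-f_0\big].
\]
This map fixes $\zeta_*=J(u-w)$, but it need not be a contraction. A correction of fixed size repairs this.

\begin{lemma}[Preconditioned Iteration]\label{l:iter}
There is $r_0>0$, and for each datum in $\I$ there are $\zeta_0\in\mathcal Z$ and a linear operator $R$, with the following properties. One fixed program with input $(f_0,w)$ computes $\zeta_0$ and applies $R$. We have $\|\zeta_0\|_{C^M}+\|R\|_{L^q\to C^M}\le C$ and $\|\zeta_0-\zeta_*\|_\infty\le r_0$. Finally, if $\|\zeta-\zeta_*\|_\infty\le r_0$ and $\xi\in\mathcal Z$, then
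\begin{equation}\label{eq:contr}
\|\xi+R(\xi-\zeta)-\zeta_*\|_\infty\le\tfrac12\|\zeta-\zeta_*\|_\infty+C\|\xi-\cT\zeta\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
The derivative $\cT_*=\cT'(\zeta_*)=J\G A'(a,Ju)$ is compact from $L^q$ to $\mathcal Z$, and is continuous in the datum. A fixed vector of $\cT_*$ has the form $Jv$ with $v$ a solution of the linearized equation, so it is zero. By the Fredholm alternative, $I-\cT_*$ is invertible on $\mathcal Z$. Hence $R_*=(I-\cT_*)^{-1}\cT_*$ is compact from $L^q$ to $\mathcal Z$, and is continuous in the datum.

For any $R$, the map $\zeta\mapsto\cT\zeta+R(\cT\zeta-\zeta)$ fixes $\zeta_*$. Its derivative is $I-(I+R)(I-\cT'(\zeta))$, which vanishes at $(R,\zeta)=(R_*,\zeta_*)$. The set $\I$ is compact and $\cT'$ is uniformly Lipschitz on bounded sets. So there is a uniform $r_0$ such that this derivative has norm at most $\frac12$ whenever $\|R-R_*\|_{L^q\to\mathcal Z}\le r_0$ and $\|\zeta-\zeta_*\|_\infty\le r_0$. This gives \eqref{eq:contr} for such $R$.

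Finite frame expansions are dense in $\mathcal Z$ and in the dual of $L^q$. Hence the finite-rank terms of \eqref{eq:layer} are dense in the compact operators from $L^q$ to $\mathcal Z$. The functionals $\langle\varphi_n,f_0\rangle$ and $\langle\varphi_n,w\rangle$ are continuous and separate the points of $\I$. By a partition of unity on $\I$ and the Stone--Weierstrass theorem, we can approximate $\zeta_*$ and $R_*$ uniformly within $r_0$ by finite sums
\[
\zeta_0=\sum_ip_i\zeta^{(i)},\qquad R=\sum_ip_iR^{(i)}.
\]
Here the $\zeta^{(i)}$ are fixed biases, the $R^{(i)}$ are fixed finite-rank terms, and the $p_i$ are polynomials in finitely many of these functionals. A fixed program evaluates such sums exactly.
\end{proof}

\subsection{Approximation Without the Singular Kernel}
Choose $q$, and a non-integer $\sigma\in[\theta,s)$, such that $\bar\sigma=\sigma+\theta^2$ satisfies $d/\bar\sigma<\kappa$.

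\begin{lemma}[Compressed Green Operator]\label{l:comp}
Short programs of cost $O(h^{-d}\log^C(1/h))$, which do not use $\Phi$, apply $\hat J$ and a linear operator $\hat\G$ satisfying
\[
\|\hat\G\phi\|_{C^1}\le C\|\phi\|_\infty,\qquad\|\hat\G\phi-\G\phi\|_{C^1}\le Ch^{\bar\sigma}\|\phi\|_{C^\sigma}.
\]
\end{lemma}
\begin{proof}
A vector of length $n_0$ can be stored in one register, as the coefficients of interior scaling functions at a mesh comparable to $n_0^{-1/d}$. By orthonormality, one step then applies any matrix. Its cost is the number of nonzero entries times $O(\log^2(1/h))$, provided all lengths are polynomial in $1/h$. The operators $Q$ and $\hat J$ act on the interior coefficients through banded matrices, so they have the stated cost.

We have $\G-Q\G Q=(I-Q)\G+Q\G(I-Q)$. By \eqref{eq:ell} and Lemmas~\ref{l:proj} and~\ref{l:osc}, the operator $Q\G Q$ satisfies both estimates. It remains to approximate the matrix $\mathbf G=(\langle\Theta_n,\G\Theta_{n'}\rangle)$, with $n$ interior, to within any prescribed power of $h$ by a product of two sparse matrices. We follow the method of \cite{BH}.

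Let $\operatorname{supp}\Theta\subset[0,2^{\ell_0}]^d$. Call two dyadic cubes of indices of the same side $2^\ell$, $\ell\ge\ell_0$, \emph{far} if their corners differ by at least $3\cdot2^\ell$ in the maximum norm. The maximal far pairs give disjoint blocks of $\mathbf G$, which cover all but $O(h^{-d})$ entries. There are $O(\log(1/h))$ levels. Each cube occurs in $O(1)$ maximal far pairs, because the parents of such a pair are not far.

Fix one block, and let $\mathbf c$ be a vector on its columns. Let $v=\G\sum_{n'}\mathbf c_{n'}\Theta_{n'}$, extended by zero outside $\D$. Then $v\in H^1(\R^d)$ and $\|v\|_{L^2}\le C|\mathbf c|$. The row functions are supported in a cube $U$ of side $l=2^{\ell+1}h$, and $\cL v=0$ in $\D\cap2U$. Take equally spaced concentric cubes $U=U_0\subset\dots\subset U_k=2U$. Divide $2U$ into cells of side $l/(2kk_0)$, where $k_0$ is a large fixed integer. If $v$ has mean zero on every cell, the Poincar\'e and Caccioppoli inequalities give
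\[
\|v\|_{L^2(U_i)}\le\frac{Cl}{kk_0}\|\nabla v\|_{L^2(U_i)}\le\frac C{k_0}\|v\|_{L^2(U_{i+1})}\le\tfrac12\|v\|_{L^2(U_{i+1})}.
\]
By Bessel's inequality, the block has norm at most $C2^{-k}$ on a subspace of codimension $O(k^d)$. It is therefore within $C2^{-k}$ of a matrix of rank $O(k^d)$.

Take $k$ to be a large multiple of $\log(1/h)$, and factor every block. Treat each uncovered entry as a block of rank one. This gives the two factors, with $O(h^{-d}\log^{d+1}(1/h))$ nonzero entries in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pde} in case {\rm(i)}]
Take $\hat A$ from Lemma~\ref{l:smooth}(c), on a sufficiently large fixed cube, with accuracy $h^{\bar\sigma}$ and cost $O(h^{-d})$. Starting from $\zeta_0$, the program iterates
\[
v_i=\hat\G\big[\hat A(Qa,\hat Jw+\zeta_i)-f_0\big],\qquad\xi_i=\hat Jv_i,\qquad\zeta_{i+1}=\xi_i+R(\xi_i-\zeta_i).
\]
We claim that $\|\zeta_i-\zeta_*\|_\infty\le r_0$ and $\|\zeta_i\|_{C^\sigma}\le\Lambda$ for all $i$, if $\Lambda$ is large and then $h$ is small. This holds for $i=0$. Assume it for $i$, and put
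\[
\phi=A(a,Jw+\zeta_i)-f_0,\qquad\tilde\phi=A(Qa,\hat Jw+\zeta_i)-f_0 .
\]
By Lemma~\ref{l:proj}, $\|\tilde\phi\|_{C^\sigma}\le C_\Lambda$ and $[Qa-a]_h+[\hat Jw-Jw]_h\le Ch^\sigma$. Lemma~\ref{l:comp} bounds $v_i-\G\tilde\phi$, and Lemma~\ref{l:osc} bounds $\G(\tilde\phi-\phi)$. This gives the first estimate below. The second follows from Lemma~\ref{l:proj}, since $\|\G\phi\|_{C^{\sigma+2}}\le C_\Lambda$:
\begin{equation}\label{eq:step}
\|v_i-\G\phi\|_{C^1}\le C_\Lambda h^{\bar\sigma},\qquad\|\xi_i-\cT\zeta_i\|_\infty\le C_\Lambda h^{\bar\sigma}.
\end{equation}
By \eqref{eq:contr}, $\|\zeta_{i+1}-\zeta_*\|_\infty\le r_0$ for small $h$.

The sup norm of $\zeta_i$ is bounded independently of $\Lambda$. The standard tame estimate for compositions therefore gives $\|\phi\|_{C^\sigma}\le C(1+\Lambda)$. So $\|\cT\zeta_i\|_{C^{\sigma+1}}\le C(1+\Lambda)$, while $\|\cT\zeta_i\|_\infty\le C$. Since $\xi_i=Q\cT\zeta_i+Q(\xi_i-\cT\zeta_i)$, interpolation and Lemma~\ref{l:proj} yield
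\[
\|\zeta_{i+1}\|_{C^\sigma}\le C(1+\Lambda)^{\sigma/(\sigma+1)}+C_\Lambda h^{\theta^2}.
\]
This is at most $\Lambda$ for large $\Lambda$ and small $h$, which proves the claim.

By \eqref{eq:contr} and \eqref{eq:step}, $\|\zeta_i-\zeta_*\|_\infty\le2^{-i}r_0+Ch^{\bar\sigma}$. Hence $\|w+v_i-u\|_{C^1}\le C(2^{-i}+h^{\bar\sigma})$. Take $h$ to be a small multiple of $\eps^{1/\bar\sigma}$, and output $w+v_i$ after $O(\log(1/\eps))$ iterations. The cost is $O(\eps^{-d/\bar\sigma}\log^C(1/\eps))=O(\eps^{-\kappa})$. If $A$ is a polynomial, $O(1)$ registers suffice.
\end{proof}

\subsection{Approximation With a Fundamental Kernel}
Choose $q$ such that $d/(m+\theta^2)<\kappa$. Let $E$ be the Green operator of $\D^+$. We apply it to functions on $\D$ by extending them by zero and restricting the result to $\D$. Inside $\D^+$, it is a classical pseudodifferential operator of order $-2$, and $E\cL=\cL E=-I$ on compactly supported distributions. In particular, $E:L^q(\D)\to W^{2,q}(\D)$ is bounded.

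Let $\rho\in C^\infty(\Db)$ be positive in $\D$ and equal to $\operatorname{dist}(\cdot,\partial\D)$ near $\partial\D$. Let $\gamma_*$ be a smooth positive function equal to $\nabla\rho\,\gamma\,\nabla\rho^\top$ near $\partial\D$. A \emph{profile} is a $C^3$ spline on $\R$ with finitely many knots which is constant near $\pm\infty$. Fix a $C^5$ profile $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_t=\chi(\rho/t)$.

\subsubsection{Circuits}
The objects below depend on a tolerance $\eta$. A number is \emph{moderate} if it is $O(\eta^{-C})$. A \emph{multiplier} is a polynomial, of bounded degree and with moderate coefficients, in finitely many functions of the following kinds: fixed smooth functions; $\psi(\rho/t)$, with $\psi$ a fixed profile and $1/t$ moderate; and $\cos kx_j$, $\sin kx_j$, with $k\ge1$ moderate. A \emph{circuit} is a sum of $O(1)$ products, each with $O(1)$ factors which are multipliers or copies of $E$. Its norm on $L^q$ is moderate.

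\begin{lemma}[Realization of Circuits]\label{l:circ}
Fix a circuit and $K,\vartheta>0$. A short program of cost $O(\eta^{-\vartheta})$ applies a linear operator within $\eta^K$ of the circuit in the norm $L^q\to L^q$. If every product contains $E$, the same holds in the norm $L^q\to W^{2,q}$. If trigonometric functions occur, they are prepared once, using $O(1)$ registers and $O(\log(1/\eta))$ steps of cost $O(1)$ each.
\end{lemma}
\begin{proof}
The norm of a multiplier on $L^q$ or $W^{2,q}$ is at most a constant times its $C^2$ norm, which is moderate. It is therefore enough to approximate each multiplier, and the smooth kernel of $E-K_\Phi$, in $C^2$ to within a high power of $\eta$. Lemma~\ref{l:smooth}(a),(b), with a large order, does this at cost $O(\eta^{-\vartheta})$ for the kernel and for the fixed functions, including $\rho$. Profiles are computed exactly and have three bounded derivatives, so $\psi(\tilde\rho/t)$ approximates $\psi(\rho/t)$ as required. Finally, $(1+\ii kx_j2^{-n})^{2^n}$ is computed by $n$ complex squarings. It is within $Ck^42^{-n}$ of $e^{\ii kx_j}$ in $C^2$ when $2^n\ge k^2$.
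\end{proof}

\subsubsection{Synthesis of the Green Operator}
Let $Sv=E(v\,dS)$ be the single-layer potential of the trace of $v$, where $dS$ is surface measure on $\partial\D$. Then $\cL Sv=0$ in $\D$.

\begin{lemma}[Single Layers]\label{l:single}
Let $\psi_0$ be a $C^5$ profile supported in $[-1,1]$, with $\psi_0(0)=0$ and $\psi_0'(0)=1$. Put
\[
S_tv=-t\,\psi_0(\rho/t)\,v/\gamma_*-E\big(t^{-1}\psi_0''(\rho/t)\,v\big).
\]
Then $S$ is bounded on $W^{2,q}$, and $\|S_t-S\|_{W^{2,q}\to W^{2,q}}\le Ct^{1/q}$.
\end{lemma}
\begin{proof}
Let $\omega=t\psi_0(\rho/t)v/\gamma_*$. On $\partial\D$ we have $\omega=0$ and $\nabla\omega=v\nabla\rho/\gamma_*$. Hence $\cL(\mathbf 1_\D\omega)=\mathbf 1_\D\cL\omega+v\,dS$ as distributions. Applying $E$ gives $Sv=-\omega-E(\mathbf 1_\D\cL\omega)$. Moreover,
\[
|\cL\omega-t^{-1}\psi_0''(\rho/t)v|\le C\,\mathbf 1_{\{\rho\le t\}}|Jv|+Ct|D^2v| .
\]
Since $W^{2,q}\subset C^1$, the right side has $L^q$ norm at most $Ct^{1/q}\|v\|_{W^{2,q}}$.
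\end{proof}

Identify the surfaces $\{\rho=t\}$ with $\partial\D$ along the normals. Let $V_{t',t}v$ be the restriction to $\{\rho=t'\}$ of the single-layer potential with density $v$ on $\{\rho=t\}$. Choose a profile $\psi_1$ supported in $[0,1]$, with $\int r^i\psi_1(r)\,dr=0$ for $i=0,1,2$ and $\int r^3\psi_1(r)\,dr=-6$. Define
\[
\Pi_t=S\,\gamma_*^3\,E\;t^{-4}\psi_1(\rho/t)\,S .
\]
Then $\cL\Pi_tv=0$ in $\D$. By the coarea formula, the trace of $(I-\Pi_t)v$ is $\mathsf R_t(v|_{\partial\D})$, where
\begin{equation}\label{eq:Rt}
\mathsf R_t=I-V_{0,0}\,\gamma_*^3\int_0^t t^{-4}\psi_1(r/t)\,V_{0,r}V_{r,0}\,dr .
\end{equation}

\begin{lemma}[The Round Trip]\label{l:echo}
There is a pseudodifferential operator $\mathsf R$ of order $-1$ on $\partial\D$ with $\|\mathsf R_t-\mathsf R\|_{H^{l+1}\to H^l}\le C_l\,t$ for every $l$. For every $m'$, if $n$ is large enough, the operator $\phi\mapsto\cH\mathsf R^n(E\phi|_{\partial\D})$ has a kernel in $C^{m'}(\Db\times\Db)$.
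\end{lemma}
\begin{proof}
Use coordinates $(x',\rho)$ near the boundary. The principal symbol of $-\cL$ is $\gamma_*((\xi_d-\mathsf a)^2+\mathsf b^2)$, where $\mathsf a$ and $\mathsf b>0$ are real and homogeneous of degree one in $\xi'$. We use the classical calculus of layer potentials \cite[Section 18.2]{Hor}, \cite[Chapter 7, Section 11]{Tay} in the following form. On smooth densities, $V_{r,0}$ and $V_{0,r}$ depend smoothly on small $r\ge0$. Their $j$th derivatives in $r$ are uniformly bounded from $H^{l+j-1}$ to $H^l$, for every $l$. At $r=0$ these derivatives are classical operators of order $j-1$, with respective principal symbols
\[
\frac{(\ii\mathsf a-\mathsf b)^j}{2\gamma_*\mathsf b},\qquad\frac{(-\ii\mathsf a-\mathsf b)^j}{2\gamma_*\mathsf b}.
\]
These facts come from integrating the terms of the symbol of $E$, which are rational in $\xi$, by residues. The leading term gives
\[
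\frac1{2\pi}\int_\R\frac{e^{\ii(t'-t)\xi_d}\,d\xi_d}{\gamma_*((\xi_d-\mathsf a)^2+\mathsf b^2)}=\frac{e^{\ii\mathsf a(t'-t)-\mathsf b|t'-t|}}{2\gamma_*\mathsf b}.
\]

By the Leibniz rule, $\mathsf B=-\gamma_*^3\,\partial_r^3(V_{0,r}V_{r,0})|_{r=0}$ has order one and principal symbol
\[
-\gamma_*^3\,\frac{(-2\mathsf b)^3}{(2\gamma_*\mathsf b)^2}=2\gamma_*\mathsf b .
\]
Hence $\mathsf R=I-V_{0,0}\mathsf B$ has order $-1$. The fourth derivative of $V_{0,r}V_{r,0}$ is uniformly bounded from $H^{l+1}$ to $H^{l-1}$. Taylor expansion in \eqref{eq:Rt} and the moment conditions on $\psi_1$ give the first claim.

The kernel in the second claim is $(\cH\mathsf R^ne_y)(x)$, where $e_y=(E\delta_y)|_{\partial\D}$. For $y$ away from $\partial\D$, $e_y$ is smooth in all variables. For $y=(y',r)$ near $\partial\D$, it is a smooth multiple of $V_{0,r}\delta_{y'}$. So $y\mapsto e_y$ is of class $C^{m'}$ on $\Db$ with values in $H^{-m'-d-1}(\partial\D)$. For large $n$, the operator $\cH\mathsf R^n$ maps this space boundedly into $C^{m'}(\Db)$.
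\end{proof}

\begin{proposition}[The Green Operator at Constant Depth]\label{p:green}
For every $\vartheta>0$, a short program of cost $O(\eta^{-\vartheta})$ applies a linear operator $\hat\G$ with $\|\hat\G-\G\|_{L^q\to C^1}\le\eta$.
\end{proposition}
\begin{proof}
Fix $m'\ge3$ with $2d/(m'-2)\le\vartheta$, and then $n$ from Lemma~\ref{l:echo}. We choose three thicknesses in turn, each a high power of $\eta$.

First, let $\phi_1=\chi_{t_1}\phi$ and fix $q_1\in(d,q)$. By H\"older's inequality,
\[
\|\G(\phi-\phi_1)\|_{C^1}\le C\|\phi-\phi_1\|_{L^{q_1}}\le Ct_1^{1/q_1-1/q}\|\phi\|_{L^q}.
\]
Choose $t_1$ so that this is at most $\frac\eta4\|\phi\|_{L^q}$.

Second, let $b=E\phi_1|_{\partial\D}$. The support of $\phi_1$ is at distance at least $t_1$ from $\partial\D$. The off-diagonal bounds on the kernel of $E$ give $\|b\|_{H^l}\le C_lt_1^{-l-d}\|\phi\|_{L^q}$ for integers $l\ge0$. The function $v=(I-\Pi_{t_2})^nE\phi_1$ solves $\cL v=-\phi_1$ and has trace $\mathsf R_{t_2}^nb$. Therefore
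\begin{equation}\label{eq:green}
\G\phi_1=(I-\Pi_{t_2})^nE\phi_1-\cH\mathsf R^nb-\cH(\mathsf R_{t_2}^n-\mathsf R^n)b .
\end{equation}
By Lemma~\ref{l:echo} and telescoping, the last term has $C^1$ norm at most $Ct_2\|b\|_{H^{n+d+2}}$. Choose $t_2$ so that this is at most $\frac\eta4\|\phi\|_{L^q}$.

Third, replace each $S$ in the first term of \eqref{eq:green} by $S_{t_3}$. The result is a circuit in which every product contains $E$. By Lemma~\ref{l:single}, the change in the norm $L^q\to W^{2,q}$ is at most $C(t_1t_2)^{-C}t_3^{1/q}$. Choose $t_3$ and apply Lemma~\ref{l:circ}, so that this term is computed with $C^1$ error at most $\frac\eta4\|\phi\|_{L^q}$.

The middle term of \eqref{eq:green} applies a fixed $C^{m'}$ kernel to $\chi_{t_1}\phi$. By Lemmas~\ref{l:smooth}(b) and~\ref{l:circ}, it is computed to the same accuracy at cost $O(\eta^{-\vartheta})$.
\end{proof}

\subsubsection{Synthesis of the Gradient}
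\begin{proposition}[A Stable Gradient Circuit]\label{p:grad}
There is a matrix of circuits $\mathsf D$, acting on pairs of functions, such that
\[
\|\mathsf D(v,\cL v)\|_{L^q}\le C\|v\|_{W^{2,q}},\qquad\|\mathsf D(v,\cL v)-\nabla v\|_{L^q}\le\eta\big(\|v\|_{C^1}+\|\cL v\|_{C^\theta}\big)
\]
for all $v\in C^1\cap W^{2,q}_{\rm loc}(\D)$. The constant $C$ does not depend on $\eta$.
\end{proposition}
\begin{proof}
For a vector field $F$ with compact support in $\D$, put $\mathsf MF=\sum_{i,l}\gamma_{il}\partial_iF_l+\mu\cdot F$ and $\mathsf T=-E\mathsf M$. Then $\mathsf T$ has order $-1$. Since $\mathsf M\nabla=\cL$, we have $\mathsf T\nabla=I$ on compactly supported functions. For $\omega\in C_c^2(\D)$, the product rule gives $\cL(\omega v)=v\cL\omega-\omega\cL v+2\mathsf M(\omega\nabla v)$. Applying $E$,
\begin{equation}\label{eq:cdc}
2\mathsf T(\omega\nabla v)=\omega v+E(v\cL\omega-\omega\cL v).
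\end{equation}
Fix $j$ and let $e=e^{\ii kx_j}$. Define
\[
\mathsf T_kF=\ii k\,\bar e\,\mathsf T(eF),\qquad p=(\gamma F)_j/\gamma_{jj}.
\]
By \eqref{eq:cdc} with $\omega=e\chi_t$, the real part of $\mathsf T_k(\chi_t\nabla v)$ is obtained from $(v,\cL v)$ by circuits. We show that $\mathsf T_kF$ approximates $p$.

Since $\ii k\,eF=\partial_j(eF)-e\,\partial_jF$, we have, uniformly in $k$,
\begin{equation}\label{eq:Tk}
\|\mathsf T_kF\|_{L^q}\le C\|F\|_{L^q}+C\|e\,\partial_jF\|_{W^{-1,q}(\R^d)}.
\end{equation}
In particular, $\|\mathsf T_kF-p\|_{L^q}\le C\|F\|_{C^1}$. Next, let $\tilde F$ be $F$ with $p$ subtracted from its $j$th component. Then $(\gamma\tilde F)_j=0$, so $\mathsf M(e\tilde F)=e\,\mathsf M\tilde F$. Using $ep=\mathsf T\nabla(ep)$, we obtain
\[
e\,(\mathsf T_kF-p)=-\ii k\,E(e\,\mathsf M\tilde F)-\mathsf T(e\nabla p).
\]
Integration by parts gives $\|eb\|_{W^{-i,q}(\R^d)}\le Ck^{-i}\|b\|_{C^i}$ for $b\in C^i_c(\D)$ and $i=1,2$. Hence $\|\mathsf T_kF-p\|_{L^q}\le Ck^{-1}\|F\|_{C^3}$. Apply this to the mollification of $F$ at scale $k^{-1/2}$, and apply the $C^1$ bound to the remainder. If $k^{-1/2}<\operatorname{dist}(\operatorname{supp}F,\partial\D)$, this gives
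\begin{equation}\label{eq:Tk2}
\|\mathsf T_kF-p\|_{L^q}\le Ck^{-\theta/2}\|F\|_{C^{1+\theta}}.
\end{equation}

Now take $F=\chi_t\nabla v$. Let $\mathsf D(v,\cL v)$ be $\gamma^{-1}$ applied to the vector whose $j$th entry is $\gamma_{jj}\operatorname{Re}\mathsf T_kF$, formed with the index $j$. Interior Schauder estimates give $\|F\|_{C^{1+\theta}}\le Ct^{-3}(\|v\|_\infty+\|\cL v\|_{C^\theta})$. Also $\|F-\nabla v\|_{L^q}\le Ct^{1/q}\|v\|_{C^1}$. Choose $t$, and then $1/k$, to be high powers of $\eta$. Then \eqref{eq:Tk2} gives the second claim.

For the first claim, note that $|\partial_jF|\le C|D^2v|+Ct^{-1}\mathbf 1_{\{\rho\le2t\}}\|v\|_{C^1}$. The trace inequality gives $t^{-1}\int_{\{\rho\le2t\}}|\omega|\le C\|\omega\|_{W^{1,1}(\D)}$ for every smooth $\omega$. Hence the right side of \eqref{eq:Tk} is at most $C\|v\|_{W^{2,q}}$, uniformly in $t$ and $k$.
\end{proof}

\subsubsection{Completion of the Construction}
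\begin{proof}[Proof of Theorem~\ref{t:pde} in case {\rm(ii)}]
\emph{An ideal iteration.} Take $\tilde a$ from Lemma~\ref{l:smooth}(a), and put $\hat a=\tilde a+Q(a-\tilde a)$. This is computed once, at cost $O(h^{-d})$. By Lemma~\ref{l:proj}, $[a-\hat a]_h\le Ch^m$ and $\|\hat a\|_{C^1}\le C$. Starting from $\zeta_0$, define
\[
\phi_i=A(\hat a,Jw+\zeta_i)-f_0,\qquad\xi_i=J\G\phi_i,\qquad\zeta_{i+1}=\xi_i+R(\xi_i-\zeta_i).
\]
If $\|\zeta_i-\zeta_*\|_\infty\le r_0$, then $\phi_i$ is uniformly bounded, so $\|\zeta_{i+1}\|_{C^\theta}\le C$. Lemma~\ref{l:osc} and \eqref{eq:contr} now show by induction that, for small $h$, the iterates stay within $r_0$ of $\zeta_*$ and satisfy
\[
\|\phi_i\|_{C^\theta}\le C,\qquad\|\zeta_i-\zeta_*\|_\infty+\|w+\G\phi_i-u\|_{C^1}\le C\big(2^{-i}+h^{m+\theta^2}\big).
\]
Choose $h$ comparable to $\eps^{1/(m+\theta^2)}$ and $i_*=O(\log(1/\eps))$ so that the last bound is at most $\eps/2$ for $i=i_*$.

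\emph{The program.} Let $\eta,\vartheta>0$ be chosen below, and take $\mathsf D$ from Proposition~\ref{p:grad}. Let $\hat{\mathsf D}$ and $\hat\G$ be given by Lemma~\ref{l:circ} and Proposition~\ref{p:green}, with accuracy a high power of $\eta$ and cost $O(\eta^{-\vartheta})$. Put
\[
\mathsf G\phi=\big(\hat\G\phi,\ \hat{\mathsf D}(\hat\G\phi,-\phi)\big),\qquad \mathsf w=\big(w,\hat{\mathsf D}(w,0)\big).
\]
Since $\mathsf D$ has moderate norm, we can arrange that $\mathsf G\phi$ is within $\eta\|\phi\|_{L^q}$ of $(\G\phi,\mathsf D(\G\phi,-\phi))$ in $L^q$. Proposition~\ref{p:grad} then gives
\begin{equation}\label{eq:stab}
\|\mathsf G\phi\|_{L^q}\le C\|\phi\|_{L^q},\qquad\|\mathsf G\phi-J\G\phi\|_{L^q}\le C\eta\|\phi\|_{C^\theta},\qquad\|\mathsf w-Jw\|_{L^q}\le C\eta,
\end{equation}
with $C$ independent of $\eta$ and $\vartheta$. Take $\hat A$ from Lemma~\ref{l:smooth}(c), with accuracy $\eta$ on a cube containing all arguments of the ideal iteration. Starting from $\hat\zeta_0=\zeta_0$, the program computes
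\[
\hat\phi_i=\hat A(\hat a,\mathsf w+\hat\zeta_i)-f_0,\qquad\hat\xi_i=\mathsf G\hat\phi_i,\qquad\hat\zeta_{i+1}=\hat\xi_i+R(\hat\xi_i-\hat\zeta_i).
\]
It outputs $w+\hat\G\hat\phi_{i_*}$, which belongs to $C^1$.

\emph{Error and cost.} Let $\delta_i=\|\hat\zeta_i-\zeta_i\|_{L^q}$. Since $\hat A$ is globally Lipschitz, $\|\hat\phi_i-\phi_i\|_{L^q}\le C(\delta_i+\eta)$. Write
\[
\hat\xi_i-\xi_i=\mathsf G(\hat\phi_i-\phi_i)+(\mathsf G-J\G)\phi_i .
\]
By \eqref{eq:stab}, $\delta_{i+1}\le C_1(\delta_i+\eta)$, where $C_1\ge2$ is independent of $\eta$ and $\vartheta$. Hence
\[
\|\hat\G\hat\phi_{i_*}-\G\phi_{i_*}\|_{C^1}\le CC_1^{i_*}\eta .
\]
Since $i_*=O(\log(1/\eps))$, this is at most $\eps/2$ for $\eta=\eps^{C_2}$, with $C_2$ independent of $\vartheta$. Now choose $\vartheta=\kappa/(2C_2)$. The program has $O(\log(1/\eps))$ steps and cost
\[
O\big(h^{-d}+\eps^{-\kappa/2}\log(1/\eps)\big)=O(\eps^{-\kappa}).
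\]
If $A$ is a polynomial, $O(1)$ registers suffice.
\end{proof}

\subsection{The Estimates on the BSDE Solution Operator}
\begin{proof}[Proof of Theorem~\ref{t:main}]
For $u,v\in C^1$ and $t\le\tau$, the adapter satisfies
\[
|Y_t^u-Y_t^v|+|Z_t^u-Z_t^v|\le C\Upsilon_t^{-1}\|u-v\|_{C^1}.
\]
Also $\mathbb E\sup_{t\le T\wedge\tau}\Upsilon_t^{-1}\le2e^{3B^2T/2}$; see \cite[Lemmas 11 and 12]{FK}. Apply Theorem~\ref{t:pde} with accuracy $c\,\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Take $g=0$ throughout, and write $\hat u$ for the output of the NO.

\emph{Step 1: From processes to functions.} For Borel sets $O\subseteq\D$, let
\[
\nu(O)=\mathbb E\big[\Upsilon_T^{-1}\mathbf 1_{\{T<\tau\}}\mathbf 1_O(X_T)\big].
\]
On $\{T<\tau\}$ we have $\Upsilon_T^{-1}|\nabla(\hat u-u)(X_T)\Sigma(X_T)|\le|\widehat Z_T-Z_T|+B|\widehat Y_T-Y_T|$. Hence
\begin{equation}\label{eq:nu}
\int_\D|\nabla(\hat u-u)|\,d\nu\le C\eps .
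\end{equation}
The measure $\Upsilon_\tau\,d\mathbb P$ is a probability equivalent to $\mathbb P$, under which $X$ is the diffusion generated by $\cL$ until it exits \cite[Lemma 10]{FK}. The transition density of that diffusion, killed at $\partial\D$, is positive in $\D$ \cite[Chapter 3, Section 7]{Fri}. So Lebesgue measure on $\D$ is absolutely continuous with respect to $\nu$. Consequently, for every $c>0$ there is $c'>0$ such that $|O|\ge c$ implies $\nu(O)\ge c'$.

\emph{Step 2: Two inputs with the same measurements.} Call $\langle\varphi_{n'},v_{\ell,i}\rangle$ a \emph{measurement} if it has a nonzero coefficient in \eqref{eq:layer}, where $v_{\ell,i}$ is a component of $v_\ell$. The number $k$ of measurements is at most $\min\{\mathsf P,(\mathsf L+1)\mathsf W\mathsf N\}$. Each is a continuous function of $f_0\in C^0$. If two inputs have the same measurements, then, by induction on the layers, their outputs agree at every point where the inputs agree.

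Divide $U_*$ into $n$ equal cells with side $h$ and centres $x_i$. Take $2k<n\le C(k+1)$, with $h$ below a small constant fixed later. Choose $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ which vanishes on an open ball $B_0$ and equals the first coordinate on an open ball $B_1$, both inside the cube. For $\lambda\in[-1,1]^n$, put
\[
U_\lambda=c_0h^{s+2}\sum_i\lambda_i\psi\Big(\frac{\cdot-x_i}h\Big),\qquad f_\lambda=c_0h^s\sum_i\lambda_i\operatorname{tr}\Big(\gamma(x_i)\,(D^2\psi)\Big(\frac{\cdot-x_i}h\Big)\Big).
\]
For a small fixed $c_0$, every $(f_\lambda,0)$ lies in $\I$. Each $f_\lambda$ vanishes on all the balls $x_i+hB_0$ and $x_i+hB_1$.

We use the odd map from Pinkus's proof of the Hobby--Rice theorem \cite{Pin}. Given $\omega$ in the unit sphere $\mathbb S^k\subset\R^{k+1}$, cut $[0,n]$ into consecutive intervals of lengths $n\omega_0^2,\dots,n\omega_k^2$. Consider the function equal to $\operatorname{sign}\omega_l$ on the $l$th interval, and let $\lambda_i(\omega)$ be its integral over $[i-1,i]$. The map $\omega\mapsto\lambda(\omega)$ is odd and continuous, and at least $n-k\ge n/2$ of its coordinates are $\pm1$. By the Borsuk--Ulam theorem, there is such a $\lambda$ for which $f_\lambda$ and $f_{-\lambda}$ have the same measurements. The two outputs $\hat u_\pm$ then agree on all the balls.

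\emph{Step 3: The solutions differ on the balls.} Let $u_\pm=\Gamma^+(f_{\pm\lambda},0)$ and $e=u_+-u_-$. Then
\[
\cL e+b\,Je=2f_\lambda,\qquad b=\int_0^1A'(a,Ju_-+rJe)\,dr .
\]
As $h\to0$, the coefficient $b$ converges uniformly to $A'(a,J\Gamma^+(0,0))$, uniformly in $\lambda$. By Assumption~\ref{a:fam} and the Fredholm alternative, the limiting operator is an isomorphism from $W^{2,q}\cap W_0^{1,q}$ to $L^q$. So $\cL+bJ$ has a uniformly bounded inverse for small $h$.

Since $\gamma$ is Lipschitz, $\|(\cL+bJ)U_\lambda-f_\lambda\|_\infty\le Ch^{s+1}$. Hence $v=e-2U_\lambda$ satisfies $\|v\|_{C^{1+\theta}}\le Ch^{s+1}$. Up to errors $O(h^{s+1+\theta})$, it follows that
\[
\partial_1e=\partial_1v(x_i)\ \text{ on }x_i+hB_0,\qquad\partial_1e=\partial_1v(x_i)+2c_0\lambda_ih^{s+1}\ \text{ on }x_i+hB_1 .
\]
If $|\lambda_i|=1$ and $h$ is small, then $|\partial_1e|\ge\frac12c_0h^{s+1}$ throughout one of these two balls. Let $O$ be the union of the balls so selected. Then $|O|\ge c$, and $\nabla\hat u_+=\nabla\hat u_-$ on $O$. By Step~1,
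\[
c\,h^{s+1}\le\int_O|\nabla e|\,d\nu\le\sum_\pm\int_\D|\nabla(\hat u_\pm-u_\pm)|\,d\nu\le C\eps .
\]
Since $h\ge c(k+1)^{-1/d}$, we conclude that $k+1\ge c\,\eps^{-d/(s+1)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:fk}}
The upper bounds follow from Example~\ref{e:small} and Theorem~\ref{t:main}. Use $s=1$ in case (i), and $m=4$ or $m$ arbitrarily large in case (ii).

For optimality, take $\cL=\Delta$ on a ball in dimension $d\ge3$. Its Green's function satisfies $|\partial_x^\nu\partial_y^{\nu'}G|\le C|x-y|^{2-d-|\nu|-|\nu'|}$; see \cite{Kra}. Thus \cite[Assumption 2]{FK} holds with $\Phi=0$ and regular part $G$. Choose the support set of the sources to contain a cube in $\D$. Theorem~\ref{t:low}, whose proof uses only sources in $C_c^\infty$ of that cube, excludes every $\kappa<d/2$. \qed

\appendix
\section{Well-Posedness}\label{s:app}
On $[0,\tau]$, put $y=\Upsilon Y$ and $z=\Upsilon(Z-Y\beta^\top)$. By It\^o's product rule, \eqref{eq:bsde} is equivalent to
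\begin{equation}\label{eq:norm}
dy_t=\big(f_0(X_t)-\alpha(X_t,y_t,z_t)+z_t\beta_t\big)\,dt+z_t\,dW_t,\qquad y_\tau=g(X_\tau).
\end{equation}
Here $\tau<\infty$ almost surely \cite[Lemma 10]{FK}. Let $u\in C^2(\D)\cap C^1(\Db)$ solve \eqref{eq:pde}. Apply It\^o's formula on compact subsets of $\D$, and pass to the limit using the boundedness of $\nabla u$ and $\cL u$. This shows that $(y,z)=(u(X),\nabla u(X)\Sigma(X))$ solves \eqref{eq:norm}. Hence $\mathcal A(u)$ solves \eqref{eq:bsde}, as in \cite[Proposition 2]{FK}.

\begin{proposition}[Monotone Generators]\label{p:wp}
In Example~\ref{e:large}, problem \eqref{eq:pde} has a unique solution $u\in C^2(\D)\cap C^1(\Db)$ for every datum, and Assumption~\ref{a:fam} holds on $\mathcal X_{s,\varrho}$. Moreover, $\mathcal A(u)$ is the only solution of \eqref{eq:bsde} for which $(y,z)$ is bounded.
\end{proposition}
\begin{proof}
We use the following results of Amann and Crandall \cite{AC}. Consider $\cL v+F(x,v,\nabla v)=0$ with zero boundary values, where $F$ is continuous, is $C^1$ in $(v,\nabla v)$, and grows at most quadratically in $\nabla v$. Then there is a $W^{2,q}$ solution between any ordered sub- and supersolution. Its $W^{2,q}$ norm is bounded in terms of its sup norm and the growth bound.

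Apply this to $v=u-w_g$. If $\sup\partial_y\alpha<0$, a large constant $\bar v$ is a supersolution. In the other case, translate so that $x_1\ge0$ on $\D$, and take $\bar v=C_2-e^{C_1x_1}$. Choose $C_1$ large, and then $C_2$ so that $\bar v\ge\|w_g\|_\infty$. By monotonicity, $\cL\bar v+F(x,\bar v,\nabla\bar v)\le(-cC_1^2+CC_1+C)e^{C_1x_1}\le0$. In both cases $-\bar v$ is a subsolution, and $\bar v$ does not depend on the datum.

So solutions exist and are bounded in $C^{1+\theta}$. They lie in $C^2(\D)$ by interior Schauder theory. The linearized equation, and the equation for the difference of two solutions, have bounded coefficients and a nonpositive zeroth-order term. The maximum principle gives non-degeneracy and uniqueness. Compactness in $C^1$ and uniqueness give continuity of $\Gamma^+$.

Let $(\bar y,\bar z)$ be the difference of two bounded solutions of \eqref{eq:norm}. Linearizing gives $d\bar y=-c_t\bar y\,dt+\bar z\,(dW+b_t\,dt)$ on $[0,\tau]$, with $b_t$ and $c_t\le0$ bounded. Let $\mathbb P_n$ be the Girsanov measure which removes the drift $b$ on $[0,n\wedge\tau]$. Under $\mathbb P_n$, the process $\exp(\int_0^{t\wedge\tau}c_r\,dr)\,\bar y_{t\wedge\tau}$ is a bounded martingale on $[0,n]$, and $\bar y_\tau=0$. Hence, for $t<n$,
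\[
|\bar y_{t\wedge\tau}|\le C\,\mathbb P_n(\tau>n\mid\mathcal F_t)\le\frac C{n-t}.
\]
The last bound follows from It\^o's formula for $e^{C_3x_1}$ with $C_3$ large, since the drift of $X$ under $\mathbb P_n$ is bounded uniformly in $n$ before $\tau$. Letting $n\to\infty$ gives $\bar y=0$, and then $\bar z=0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AC} H. Amann and M. G. Crandall. On some existence theorems for semi-linear elliptic equations. \emph{Indiana Univ. Math. J.} 27 (1978), 779--790.
\bibitem{Atk} K. Atkinson. Iterative variants of the Nystr\"om method for the numerical solution of integral equations. \emph{Numer. Math.} 22 (1973), 17--31.
\bibitem{BH} M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.} 95 (2003), 1--28.
\bibitem{Chen} B. Chen, Q. Du, K. Ren and T.-Y. Zhou. Improving learning of Green's functions through kernel decomposition. arXiv:2610.09101.
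\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63 (1989), 469--478.
\bibitem{Fan} Y. Fan, L. Lin, L. Ying and L. Zepeda-N\'u\~nez. A multiscale neural network based on hierarchical matrices. \emph{Multiscale Model. Simul.} 17 (2019), 1189--1213.
\bibitem{Fang} Z. Fang, S. Wang and P. Perdikaris. Learning only on boundaries: a physics-informed neural operator for solving parametric partial differential equations in complex geometries. arXiv:2308.12939.
\bibitem{Fri} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{FK} T. Furuya and A. Kratsios. Polynomial scaling is possible for neural operator approximations of structured families of BSDEs. arXiv:2410.14788.
\bibitem{FKPR} T. Furuya, A. Kratsios, D. Possama\"i and B. Raoni\'c. One model to solve them all: 2BSDE families via neural operators. arXiv:2511.01125.
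\bibitem{FTO} T. Furuya, K. Taniguchi and S. Okuda. Quantitative approximation for neural operators in nonlinear parabolic equations. arXiv:2410.02151.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{HGE} C. Hei\ss, I. G\"uhring and M. Eigel. Multilevel CNNs for parametric PDEs. \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem{Kow} P.-Y. Kow, A. Aspri, E. Francini and J.-N. Wang. Quantitative approximation theorem of neural operators for the Dirichlet-to-Neumann map. arXiv:2610.35404.
\bibitem{Kra} Ju. P. Krasovski\u\i. Isolation of singularities of the Green's function. \emph{Math. USSR-Izv.} 1 (1967), 935--966.
\bibitem{LS} S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
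\bibitem{Liu} M. Liu-Schiaffini, J. Berner, B. Bonev, T. Kurth, K. Azizzadenesheli and A. Anandkumar. Neural operators with localized integral and differential kernels. arXiv:2402.16845.
\bibitem{MS} C. Marcati and C. Schwab. Expression rates of neural operators for linear elliptic PDEs in polytopes. arXiv:2409.17552.
\bibitem{Mey} Y. Meyer. \emph{Wavelets and Operators}. Cambridge University Press, 1992.
\bibitem{Mor} C. B. Morrey. \emph{Multiple Integrals in the Calculus of Variations}. Springer, 1966.
\bibitem{Pin} A. Pinkus. A simple proof of the Hobby--Rice theorem. \emph{Proc. Amer. Math. Soc.} 60 (1976), 82--84.
\bibitem{Sch} H. Schaeffer. Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.
\bibitem{Tay} M. E. Taylor. \emph{Partial Differential Equations II}. Second edition, Springer, 2011.
\end{thebibliography}
\end{document}
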